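# The Price of Node Memory in Decentralized Online Influence Maximization on Large Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online influence maximization with one seed per round on an unknown symmetric network of $n$ nodes. Each node observes only its own activations and has $w$ memory states. A decision-maker with unlimited memory may ask, $Q$ times, which node has the highest score. For nodes that count their activations, Bayiz and Topcu proved regret $O(n^2T^{2/3})$ over horizon $T$. We show that, once $n$ exceeds $T(T+Q)$ by logarithmic factors, every algorithm has regret $\Omega(n(T^{2/3}w^{-1/3}+T^{1/2}))$ on some Chung-Lu network with bounded expected degrees. For explore-then-commit algorithms the bound rises to $\Omega(n(T^{3/4}w^{-1/4}+T^{2/3}))$. Using $O(T)$ queries, a common clock and broadcast instructions, we match both bounds on all symmetric networks, up to polylogarithmic factors when $w\ge T^{\Omega(1)}$. On such large networks, the exponent $2/3$ therefore cannot be lowered by explore-then-commit, or by any algorithm with $o(\log T)$ bits per node.**

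***Index Terms*—influence maximization, online learning, finite memory, regret lower bounds**

## I. Introduction

In online influence maximization, a decision-maker repeatedly starts a cascade in an unknown network and tries to reach as many nodes as possible. Most algorithms assume that it can watch each cascade. Bayiz and Topcu [1] showed that this is unnecessary when influence probabilities are symmetric. In their algorithm, each node counts how often uniformly random seeds activate it, and the decision-maker then commits to the node with the largest count. This explore-then-commit (ETC) rule has regret $O(n^2T^{2/3})$.

Decentralization moves the storage of evidence from the decision-maker to the nodes, which may be very simple devices. In this work, we determine how far the guarantee of [1] can be improved on large networks as a function of the number $w$ of states per node. The rates are

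$$
\begin{aligned}
\text{all algorithms:}&\quad n\big(T^{2/3}w^{-1/3}+T^{1/2}\big),\\
\text{ETC algorithms:}&\quad n\big(T^{3/4}w^{-1/4}+T^{2/3}\big).
\end{aligned}
$$

The lower bounds (Theorem 5) require $n$ to exceed $T(T+Q)$ by logarithmic factors, where $Q$ is the number of queries. They hold on Chung-Lu networks, the model used in the experiments of [1].

The upper bounds (Theorem 8) hold on every symmetric network. They use $O(T)$ queries, a common clock, and instructions broadcast by the decision-maker. They lose a factor polylogarithmic in $nT$ when $w\ge T^{\Omega(1)}$. We also show that about $T^{1/3}$ states give regret $\tilde O(nT^{2/3})$ with a clock, one query and no broadcasts (Theorem 10). On large networks, this number of states is optimal for ETC up to logarithmic factors.

A lower bound for one node does not settle the question. The network has $n\log_2w$ bits of memory in total, activations are correlated, and the decision-maker can store everything it is told. We must show that none of these resources can replace the memory of the best node. For the upper bound, the difficulty is that nodes must learn their influence from non-uniform seeds, which produces heavy-tailed samples.

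Section II reviews earlier work, and Section III states the problem. Section IV proves the lower bounds, Section V gives the algorithms, and Section VI concludes. Two longer proofs are in the appendices.

## II. Related Work

Influence maximization under independent cascades goes back to [2], and its online version to [3]. Regret bounds with a central observer are known for several kinds of feedback [4]–[7], with lower bounds in [4], [5]. Lugosi, Neu and Olkhovskaya [8] restrict the observer to local information in random graph models. Estimating influence from uniformly random seeds is a form of reverse sampling [9], [10]. The closest work is [1], which proves an upper bound only. To our knowledge, none of this literature bounds regret in terms of node memory. Recent memory tradeoffs for bandits [11], [12] restrict the central learner, whose memory is unlimited here.

The task of a single node is related to the *coin problem*, in which a small machine must detect the bias of a coin [13], [14]. Braverman, Garg and Zamir [15] showed that, with $M$ tosses and bias $M^{-\kappa}$, logarithmically many states suffice for $\kappa<1/3$, while polynomially many are necessary for $\kappa>1/3$. The cube roots in our rates come from the phenomenon they discovered. We need explicit dependence on the number of states, unequal biases and heavy-tailed samples, so we prove the required versions as tools (Lemmas 3 and 6). Lemma 3 uses the classical optimality of likelihood-ratio quantizers [16], and Lemma 6 follows the idea of recursive amplification in [15].

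We also borrow Sellke's threshold construction of epidemics [17], the rectangle property of communication protocols [18], importance weighting with side observations [19], geometric resampling [20], and the digit-by-digit reconstruction used in phase estimation [21]. Our contributions are the regret tradeoff, the argument that a sparse network cannot pool its memory (Lemmas 2 and 4), and the algorithms that attain the tradeoff.

## III. Preliminaries and Problem Statement

### A. Network Model

A network has node set $V=[n]$ and influence probabilities $p_{ik}$. In an independent cascade, each newly activated node $i$ gets one chance to activate each inactive node $k$, and succeeds with probability $p_{ik}$.

**Assumption 1.** *For all $i,k$, we have $p_{ik}=p_{ki}$.*

We make this assumption throughout. The set activated from a seed $s$ is then distributed as the component $\sigma(s)$ of $s$ in the random graph that contains each edge $\{i,k\}$ independently with probability $p_{ik}$. Put $\mu_i=\mathbb E|\sigma(i)|/n$. As observed in [1], $\mu_i$ is also the probability that a uniformly random seed activates $i$.

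Each round $t$ has a seed $s_t$ and a fresh random graph. Let $L_t(i)$ indicate that $i$ is activated in round $t$. The expected regret is

$$\mathbb E[R]=n\sum_{t=1}^T\mathbb E\big[\max_i\mu_i-\mu_{s_t}\big].$$

### B. Problem Formulation

**Definition 1.** *In a $(w,Q)$-algorithm, each node $i$ has a state $X_i\in[w]$ with a fixed initial value. The decision-maker performs the following operations in any order.*

- *Cascade ($T$ times). It chooses a seed and maps $\phi_i$. Each node replaces $X_i$ by $\phi_i(X_i,L_t(i))$.*
- *Query (at most $Q$ times). It chooses score functions $g_i:[w]\to\mathbb R$. It learns the index and state of the first node that maximizes $g_i(X_i)$.*
- *Instruction (any number of times). It chooses maps $\psi_i$. Each node replaces $X_i$ by $\psi_i(X_i)$.*

*All choices may depend on the time, the earlier answers and a random string. The algorithm is ETC if, for some fixed $m$, its first $m$ seeds are independent and uniform and its remaining seeds are all equal.*

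The clock and random coins are not charged to the nodes. A query can poll a given node, or sample uniformly among the nodes whose states have a given property. The model contains that of [1], whose ETC algorithm needs one query and about $T^{2/3}$ states.

**Problem 1.** *Find the smallest worst-case value of $\mathbb E[R]$ over $(w,Q)$-algorithms, and over ETC $(w,Q)$-algorithms.*

We assume $n,T,w\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We do not optimize them.

| Notation | Definition |
|---|---|
| $w,\ Q$ | States per node, total number of queries |
| $\sigma(i)$ | Component of node $i$ |
| $\mu_i$ | Expected fraction of nodes activated from $i$ |
| $\lambda$ | $\lceil\ln(nT)\rceil$ |
| $\Gamma$ | $\lambda^{C(1+\ln T/\ln w)}$ |

TABLE I: Notation.

## IV. Lower Bounds

In this section we suppose that, for a sufficiently small absolute constant $c_0$,

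$$T\,\big(T+Q\ln(nw)\big)\ln n\le c_0n. \tag{1}$$

Put $K=\lceil 8(T+Q\ln(nw))\rceil$. By (1), $n$ is large and $K\le n/400$. Call nodes $1,\dots,K$ *candidates* and the other nodes the *core*.

The network $\mathcal G_0$ has

$$p_{ik}=b_ib_k/n,$$

with $b_i=8$ on the core and $b_i=9$ on the candidates. For $\varepsilon\in(0,1]$ and $j\in[K]$, the network $\mathcal G_j$ is obtained by raising $b_j$ to $9+\varepsilon$. These are Chung-Lu networks with weights $b_i\sum_kb_k/n\le100$.

**Lemma 1.** *In $\mathcal G_j$, if $b_i>b_k$, then $\mu_i-\mu_k\ge c(b_i-b_k)$.*

*Proof.* Condition on the components $D_1,D_2,\dots$ of the random graph on $V\setminus\{i,k\}$. Let $\alpha_l$ and $\beta_l$ be the probabilities that $i$ and $k$, respectively, have an edge to $D_l$.

We have $D_l\subseteq\sigma(i)\setminus\sigma(k)$ exactly when $\{i,k\}$ is absent, $i$ but not $k$ is joined to $D_l$, and no other component is joined to both. Subtracting the symmetric expression gives

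$$n(\mu_i-\mu_k)=\mathbb E\sum_l|D_l|(\alpha_l-\beta_l)\Big[(1-p_{ik})\prod_{l'\ne l}(1-\alpha_{l'}\beta_{l'})\Big].$$

The bracket is at least the probability that $i$ is isolated, which is at least $(1-100/n)^n\ge c$. The mean value theorem, applied to $b\mapsto\prod_{v\in D_l}(1-bb_v/n)$, gives $\alpha_l-\beta_l\ge c(b_i-b_k)|D_l|/n$.

It remains to show that $\mathbb E\sum_l|D_l|^2\ge cn^2$. If every $D_l$ has fewer than $n/4$ nodes, then $V\setminus\{i,k\}$ splits into two sets of size at least $n/4$ with no edge between them. This has probability at most $2^ne^{-4n}$. □

Next we replace the cascade by a process in which the candidates do not affect other nodes. Their contribution to the spread is replaced by its conditional mean in $\mathcal G_0$.

**Definition 2.** *The surrogate cascade from $s$ gives each $i\ne s$ an independent exponential threshold $U_i$ of rate $b_i$. Let $K'$ be the number of candidates other than $s$. Put $A_0=\{s\}$ and $\tau_0=0$. Put $P_0=8$ if $s$ is in the core, and $P_0=9$ otherwise. While $P_{g-1}>0$, define*

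$$\tau_g=\tau_{g-1}+P_{g-1}/n,\qquad A_g=\{i\ne s:\tau_{g-1}<U_i\le\tau_g\},$$

$$\bar J_g=K'(e^{-9\tau_{g-1}}-e^{-9\tau_g}),\qquad P_g=(8I_g+9\bar J_g)\,\mathbf 1[I_g>0],$$

*where $I_g$ is the number of core nodes in $A_g$. The activated set is $\bigcup_gA_g$.*

The final value $\tau$ of $\tau_g$ lies in $(0,9]$. It depends only on the seed and the core thresholds. A candidate $i\ne s$ is activated exactly when $U_i\le\tau$.

**Lemma 2.** *In $\mathcal G_j$, for every seed $s\ne j$, the laws of the activated set satisfy*

$$\mathrm{KL}(\text{surrogate}\,\|\,\text{true})\le CK\ln n/n.$$

The proof is in Appendix A.

We now bound what one node can detect. A *program of width $w$* reads bits $x_1,\dots,x_M$ in order. It has $w$ states, a fixed initial state and time-dependent transitions. Its final state determines an output in $\{0,1\}$.

**Lemma 3.** *Let $p_t,q_t\in(0,1)$ satisfy $0\le\ln\frac{q_t}{1-q_t}-\ln\frac{p_t}{1-p_t}\le\gamma$ for $t\le M$. If a program of width $w$ computes $f$, then under the two product Bernoulli laws,*

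$$|\mathbb E_qf-\mathbb E_pf|\le\tfrac\gamma4\min\{(Mw)^{1/3},M^{1/2}\}.$$

*Proof.* By complementing $f$, it suffices to bound the advantage $\mathbb E_qf-\mathbb E_pf$.

We first make $f$ monotone without lowering the advantage. Process the times $t=1,\dots,M$ in order. Let $F_q(v)$ and $F_p(v)$ be the acceptance probabilities from state $v$ after time $t$. If a reachable pair (previous state, $x_t$) has likelihood ratio $\rho$ of $q$ to $p$, redirect it to the first $v$ maximizing $\rho F_q(v)-F_p(v)$. This cannot lower the advantage.

The values of $\rho$ assigned to different states form disjoint intervals. The new likelihood ratio of a state is an average of values in its interval. By induction, the likelihood ratio of the current state is therefore nondecreasing in every input bit. Finally, accept exactly when the last ratio is at least 1.

Now interpolate the log-odds linearly from $p$ to $q$. Fix a law on this path, and let $\nu_t\le1/4$ be the variance of $x_t$. For a reachable state $v$ just before time $t$, let $h_{tv}$ be its probability. Let $\delta_{tv}(x_{>t})\in\{0,1\}$ be the increase in the output from $v$ when $x_t$ changes from 0 to 1, and put $d_{tv}=\mathbb E\delta_{tv}$. The derivative of $\mathbb Ef$ along the path is at most $\gamma\sum_{t,v}\nu_th_{tv}d_{tv}$.

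Revealing the bits from first to last, and summing the variances of the martingale increments, gives

$$\tfrac14\ge\operatorname{Var}f=\sum_{t,v}\nu_th_{tv}d_{tv}^2. \tag{2}$$

Revealing them from last to first gives

$$\tfrac14\ge\operatorname{Var}f=\sum_t\nu_t\,\mathbb E\Big(\sum_vh_{tv}\delta_{tv}\Big)^2\ge\sum_{t,v}\nu_th_{tv}^2d_{tv}. \tag{3}$$

Hölder's inequality, with (2), (3) and $\sum_{t,v}\nu_t\le Mw/4$, yields $\sum\nu_th_{tv}d_{tv}\le(Mw)^{1/3}/4$. The Cauchy–Schwarz inequality, with (2) and $\sum\nu_th_{tv}\le M/4$, bounds the same sum by $M^{1/2}/4$. □

The next lemma extends this limit from one node to the whole system.

**Lemma 4.** *Suppose (1) holds. Fix a $(w,Q)$-algorithm and an integer $1\le M\le T$, and put*

$$\varepsilon=\frac1{40\min\{(Mw)^{1/3},M^{1/2}\}}.$$

*There is a candidate $j$ such that, on $\mathcal G_j$, with probability at least $1/2$ none of the first $M$ seeds is $j$.*

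*Proof.* Stop the algorithm after $M$ cascades, and first run it on surrogate cascades. Condition on its random string and on the core thresholds of every round. These have the same law in all the networks. Write $\mathbb P_j$ for the conditional law in $\mathcal G_j$.

The list $\omega$ of query answers takes at most $(nw)^Q$ values. It determines all seeds, all operations and the value of $\tau$ in each round. Fix $\omega$ with $\mathbb P_0(\omega)>0$, and drive every node by the operations that $\omega$ prescribes. Call a node *consistent* if, at every query, it either is the reported node and has the reported state, or loses the comparison to that node in that state.

The list $\omega$ occurs exactly when all nodes are consistent. The consistency of the core is fixed by the conditioning, and that of a candidate depends only on its own thresholds. Let $r_i$ and $r_i'$ be the probabilities that candidate $i$ is consistent when its rate is $9$ and $9+\varepsilon$, respectively. Then

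$$\mathbb P_0(\omega)=\prod_{i\le K}r_i,\qquad \mathbb P_j(\omega)=r_j'\prod_{i\ne j}r_i\ge r_j'\,\mathbb P_0(\omega). \tag{4}$$

The consistency of $j$ is computed from its $M$ independent bits $\mathbf 1[U_j\le\tau]$ by a program of width $w+1$. The extra state records a violation. At rate $b\ge9$, such a bit has log-odds $\ln(e^{b\tau}-1)$, whose derivative in $b$ lies between 0 and $\tau+1/b\le10$. Lemma 3 with $\gamma=10\varepsilon$ gives $r_j'\ge r_j-1/8$.

By (4), we also have $\sum_j(1-r_j)\le-\ln\mathbb P_0(\omega)$. The mean of the right side is the entropy of $\omega$, which is at most $Q\ln(nw)$. Each $\omega$ seeds at most $T$ candidates. Therefore

$$\frac1K\sum_{j\le K}\mathbb P_j(j\text{ is not seeded})\ge1-\frac18-\frac{T+Q\ln(nw)}K\ge\frac34.$$

Remove the conditioning, and choose $j$ for which this probability is at least $3/4$.

Finally, compare the surrogate and true runs on $\mathcal G_j$, stopping both as soon as $j$ is chosen as a seed. By Lemma 2, the chain rule and (1), their divergence is at most $CTK\ln n/n\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. □

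**Theorem 5.** *Suppose (1) holds. For every $(w,Q)$-algorithm, there is a Chung-Lu network with $n$ nodes and expected degrees at most 100 on which*

$$\mathbb E[R]\ge cn\big(T^{2/3}w^{-1/3}+T^{1/2}\big).$$

*For every ETC $(w,Q)$-algorithm, there is such a network on which*

$$\mathbb E[R]\ge cn\big(T^{3/4}w^{-1/4}+T^{2/3}\big).$$

*Proof.* By Lemma 1, every seed other than $j$ costs at least $c\varepsilon n$ on $\mathcal G_j$. Lemma 4 with $M=T$ gives the first bound.

For ETC, a uniform seed lies in the core with probability at least $1/2$, and then costs at least $cn$. Exploration thus costs at least $cnm$, which suffices if $m\ge T/2$. Otherwise, Lemma 4 with $M=m+1$ gives $\mathbb E[R]\ge cn(m+T\varepsilon)$. For $m=0$, this is at least $cnT$. For $m\ge1$, use $M\le2m$ together with

$$m+T(mw)^{-1/3}\ge T^{3/4}w^{-1/4},\qquad m+Tm^{-1/2}\ge T^{2/3}.\qquad\square$$

Some limit on the queries is necessary. With $Q=nT$, the decision-maker can poll every activation bit, and node memory becomes irrelevant. Theorem 5 allows $Q$ as large as $n/T$, up to logarithmic factors.

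## V. Matching Algorithms

We first need a small machine that refines a public guess $\theta$ of a mean.

**Lemma 6.** *Let $a,k\ge2$ be powers of two with $a\le T$. Let $r=\lceil\log_ka\rceil$ and $\theta\in[0,1]$. There is a randomized machine with a clock and at most $Cr\lambda k$ states that reads a fixed number*

$$N(a)\le(C\lambda)^r(a^2+a^3/k)$$

*of samples and has the following property. Suppose the samples are independent copies of $Y\in[0,a]$, with $\mathbb EY^2\le16$ and $|\mathbb EY-\theta|\le400\lambda/a$. Then the output is within $40\lambda/a$ of $\mathbb EY$ with probability at least $1-(nT)^{-3}$.*

The proof is in Appendix B.

To beat $T^{2/3}$, most seeds must come from a set $D$ of nodes already known to be good. We correct the resulting bias with a *probe*. After a cascade, the decision-maker samples members of $D$ independently and uniformly, using one query each. It stops when it finds an activated member or has drawn $a$ members. Let $G$ be the number drawn. Nodes keep their latest activation bit for this purpose.

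We use two kinds of rounds.

- In a *screening round*, the seed is uniform in $V$. The decision-maker probes and announces $G$. Let $v_i$ be the mean of $L_t(i)G$ in such a round.
- In an *estimation round*, the seed is uniform in $D$. The decision-maker polls a uniform node of $V$. If that node was activated, it probes and announces $W=G$. Otherwise it announces $W=0$. Node $i$ forms the sample $Y_i=L_t(i)W$.

**Lemma 7.** *The average of $v_i$ over $D$ is at most 1, and $\mathbb EW\le1$. For every $i\in D$,*

$$|\mathbb EY_i-\mu_i|\le v_i/a,\qquad\mathbb EY_i^2\le2v_i.$$

*Proof.* For a component $\sigma$, put $u(\sigma)=|\sigma|/n$ and $\pi(\sigma)=|\sigma\cap D|/|D|$. If $\pi=\pi(\sigma)>0$, a probe of $\sigma$ has mean length

$$\bar G=\frac{1-(1-\pi)^a}{\pi},\qquad\text{and}\qquad a(1-\pi)^a\le\bar G\le\frac1\pi.$$

Its second moment is at most $2\bar G/\pi$. Indeed, $G^2\le2\sum_{l\le G}(G-l+1)$, and $\mathbb E[G-l+1\mid G\ge l]\le1/\pi$.

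Evaluating $u,\pi,\bar G$ at $\sigma(i)$, we get

$$v_i=\mathbb E[u\bar G],\qquad\mathbb EY_i=\mathbb E[\pi u\bar G]=\mu_i-\mathbb E[u(1-\pi)^a],\qquad\mathbb EY_i^2\le2\,\mathbb E[u\bar G].$$

This proves the claims about $Y_i$. Both $\mathbb EW$ and the average of $v_i$ equal $\mathbb E\sum_\sigma\pi u\bar G$, where the sum is over the components meeting $D$. This is at most $\mathbb E\sum_\sigma u\le1$. □

Thus most members of $D$ satisfy the moment condition of Lemma 6. Algorithm 1 lets these nodes identify themselves, estimate their influence and leave $D$. It then repeats with the remaining nodes. Put $\eta_a=50\lambda/a$.

**Algorithm 1** Elimination with finite-state nodes

```
Input horizon T, base k. Halt when T rounds have been used.
Initialize S = V, θ = 1/2.
for a = 2, 4, 8, ... with a ≤ √T/λ do                    (a phase)
  Set D = S.
  repeat λ times, or until D is empty                    (a pass)
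    Run 12λa screening rounds. In each, every activated node
      of D adds 1 to a counter with probability G/a.
    Nodes of D whose count in this pass is at most 72λ are ready.
    Run N(a) estimation rounds. Each ready node i feeds its
      samples Y_i to the machine of Lemma 6.
    Ready nodes store their estimates and leave D.
  end repeat
  Any node still in D takes θ as its estimate.
  Query the largest estimate θ' in S.
  Remove from S all nodes with estimate below θ' − 2η_a.
  Set θ to the point of [0,1] nearest to θ'.
end for
Seed one node of S in all remaining rounds.
```

**Theorem 8.** *There is an absolute constant $C_0$ such that, for all $n,T,w\ge2$, some $(w,C_0T)$-algorithm satisfies*

$$\mathbb E[R]\le\Gamma n\big(T^{2/3}w^{-1/3}+T^{1/2}\big)$$

*on every symmetric network. Some ETC algorithm with $w$ states and $O(\log T)$ queries satisfies*

$$\mathbb E[R]\le\Gamma n\big(T^{3/4}w^{-1/4}+T^{2/3}\big)$$

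*on every symmetric network. Both algorithms use the clock and instructions of Definition 1.*

*Proof.* **Memory.** A node stores a constant number of flags. It also stores one of three things: a counter capped at $72\lambda+1$, a machine state, or a machine output. Since $r\le2\lambda$, this takes at most $C\lambda^2k$ states. Choose the largest power of two $k$ for which this bound is at most $w$.

If $w\ge\lambda^{C_1}$ for a large constant $C_1$, then $k\ge\sqrt w$. Hence $r\le1+2\ln T/\ln w$ and $N(a)\le\Gamma(a^2+a^3/w)$. If $w<\lambda^{C_1}$, then $\Gamma\ge T$ for a suitable constant in $\Gamma$, and the theorem is trivial.

**Correctness.** Fix an optimal node $i^*$. We claim that phase $a$ starts with

$$i^*\in S,\qquad|\mu_i-\theta|\le6\eta_a\quad\text{for all }i\in S. \tag{5}$$

This is immediate for $a=2$. Suppose it holds for $a$, and consider a pass.

The uncapped screening count of node $i$ is binomial with mean $12\lambda v_i$. By Chernoff's bounds, except with probability $(nT)^{-3}$, the node is ready if $v_i\le4$ and is not ready if $v_i>8$. By Lemma 7 and Markov's inequality, at least three quarters of $D$ then becomes ready. Hence $\lambda$ passes empty $D$.

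A ready node has $\mathbb EY_i^2\le16$ and $|\mathbb EY_i-\mu_i|\le8/a$. By (5), Lemma 6 applies. Its estimate is therefore within $\eta_a$ of $\mu_i$, except with probability $(nT)^{-3}$. It follows that $i^*$ survives, and that every survivor has $|\mu_i-\theta'|\le3\eta_a=6\eta_{2a}$. This proves (5) for the next phase.

At most $T$ passes begin, so the total failure probability is at most $1/T$. Failures add at most $n$ to the expected regret.

**Queries.** Screening uses at most $\sum_a12\lambda^2a^2\le CT$ queries. An estimation round uses $2+W$ queries, and bookkeeping uses $O(1)$ per pass.

We have $W\le\sqrt T$, and $W$ has conditional mean at most 1. The conditional mean of $e^{W/\sqrt T}$ is thus at most $e^{2/\sqrt T}$. Consequently, the sum of the $W$'s exceeds $3T$ with probability at most $e^{-\sqrt T}$. If the budget $C_0T$ runs out, the algorithm stops querying and seeds arbitrarily. This adds $O(n)$ to the expected regret.

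**Regret.** There are at most $C\lambda\sqrt T$ screening rounds. By (5), an estimation round in phase $a$ costs at most $12n\eta_a$. A round after the last phase costs at most $Cn\lambda^2/\sqrt T$.

Let $a_*=\min\{T^{1/2},(Tw)^{1/3}\}$. The estimation rounds of phases $a\le a_*$ cost at most

$$\sum_{a\le a_*}12n\eta_a\lambda N(a)\le\Gamma n(a_*+a_*^2/w).$$

Those of later phases cost at most $Cn\lambda T/a_*$. Adding these terms proves the first bound.

**ETC.** Use uniform seeds and omit screening. In each phase, every node of $S$ feeds $L_t(i)$, which has mean $\mu_i$, to the machine of Lemma 6. Run the phases $a\le a_*$, now with $a_*=\min\{T^{1/3},(Tw)^{1/4}\}$, and then commit. Invariant (5) holds as before. Exploration has a fixed length of at most $\Gamma(a_*^2+a_*^3/w)$, and commitment costs at most $Cn\lambda T/a_*$. □

Combining Theorems 5 and 8 gives the optimal exponents.

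**Corollary 9.** *Fix $\alpha>0$ and $\beta>2$. Let $n=\lceil T^\beta\rceil$, $w=\lceil T^\alpha\rceil$ and $Q=C_0T$. Up to factors polylogarithmic in $T$, the optimal worst-case regret on symmetric networks is*

$$nT^{\max\{(2-\alpha)/3,\;1/2\}}\ \text{ for all algorithms},\qquad nT^{\max\{(3-\alpha)/4,\;2/3\}}\ \text{ for ETC}.$$

*If instead $w=T^{o(1)}$ and $\ln w/\ln\ln T\to\infty$, the two rates are $nT^{2/3+o(1)}$ and $nT^{3/4+o(1)}$.*

In this regime, ETC needs about $T^{1/3}$ states to reach the exponent $2/3$. Given a clock, this many states suffice without any feedback to the nodes.

**Theorem 10.** *There is an ETC $(w,1)$-algorithm, whose node updates depend only on the node's state, its activation and the time, such that on every symmetric network*

$$\mathbb E[R]\le Cn\big(T^{2/3}\lambda^{1/3}+T\lambda/w\big).$$

*Proof.* Put $\Lambda=32\lambda$. Let $r\ge0$ be the largest integer with $2^r\le\min\{(T/\lambda)^{1/3},w/(8\Lambda)\}$. Explore in stages $\ell=r,r-1,\dots,0$, where stage $\ell$ has $\Lambda4^\ell$ rounds. If no such $r$ exists, or if exploration exceeds $T$ rounds, the bound is trivial.

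Let $y_\ell$ be the number of activations of node $i$ in stage $\ell$, divided by $\Lambda2^\ell$. By Hoeffding's inequality, with probability at least $1-1/T$, we have $|y_\ell-2^\ell\mu_i|\le1/4$ for all nodes and stages. The node counts only modulo $4\Lambda2^\ell$, so it learns $y_\ell$ modulo 4.

Let $z=\lfloor y_r+1/2\rfloor\in[0,2^r]$, so that $|z-2^r\mu_i|\le3/4$. We claim that after stage $\ell$ the node knows $z$ modulo $2^{r-\ell+2}$. This holds for $\ell=r$. For $\ell<r$, the stored residue has two possible extensions, which are $2^{r-\ell+1}$ apart. The correct one is nearer to $2^{r-\ell}y_\ell$ modulo $2^{r-\ell+2}$, because

$$|2^{r-\ell}y_\ell-z|\le2^{r-\ell}/4+3/4<2^{r-\ell}.$$

The residue and the counter together take at most $2^{r-\ell+1}\cdot4\Lambda2^\ell\le w$ states. At the end, every node knows its value of $z$, and one query finds the largest. The regret is at most $n(2\Lambda4^r+2T2^{-r}+1)$, which gives the claim. □

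## VI. Conclusion and Future Work

We determined the optimal regret exponents of decentralized influence maximization as functions of node memory, for large symmetric networks with limited queries. In this regime, the exponent $2/3$ of [1] is optimal for ETC, and attaining it takes about $\frac13\log_2T$ bits per node. With adaptive seeding and instructions, any fixed positive multiple of $\log T$ bits lowers the exponent. It reaches $1/2$ at about $\frac12\log_2T$ bits.

Three questions remain open. Our lower bounds also hold without instructions, but we do not know whether the full tradeoff can be attained without them. Condition (1) leaves open networks with fewer than about $T^2$ nodes. Finally, Theorem 8 gives no information when $w$ is constant.

## Appendix A: Proof of Lemma 2

By data processing, it suffices to compare the laws of the sequence of generations $A_0,A_1,\dots$. All expectations are under the surrogate law. Let $B_g=\sum_{k\in A_g}b_k$, and let $S_g$ be the number of inactive core nodes after generation $g$.

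**One generation.** If $A_g$ is empty, both processes have stopped. Otherwise, given the history, both activate the inactive nodes independently. The surrogate activates $i$ with probability $1-e^{-x_i}$, where $x_i=b_iP_g/n$. The true cascade does so with probability $1-e^{-y_i}$, where

$$y_i=-\sum_{k\in A_g}\ln(1-b_ib_k/n),\qquad 0\le y_i-b_iB_g/n\le CB_g/n^2.$$

The divergence between these Bernoulli laws is at most that between Poisson laws with means $x_i$ and $y_i$. The latter is

$$x_i\ln(x_i/y_i)-x_i+y_i\le(x_i-y_i)^2/y_i.$$

Summing over $i$, this step contributes at most $C(P_g-B_g)^2/B_g+CB_g/n^2$. We have $\sum_gB_g\le10n$, and $P_0=B_0$ because $s\ne j$. The chain rule gives

$$\mathrm{KL}\le\frac Cn+C\,\mathbb E\sum_{g\ge1:\,A_g\ne\emptyset}\frac{(P_g-B_g)^2}{B_g}. \tag{6}$$

**Averaging over the candidates.** Condition on the core thresholds, and suppose $P_{g-1}>0$. The candidates lie in $A_g$ independently, each with probability at most $\zeta=\min\{1,10P_{g-1}/n\}$. Their number $J_g$ has variance at most $K\zeta$. Its mean is within $\zeta$ of $\bar J_g$, since only $j$ has a rate other than 9. Moreover,

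$$B_g=8I_g+9J_g+\varepsilon\mathbf 1[j\in A_g].$$

If $I_g>0$, the $g$th term of (6) therefore has conditional mean at most $CK\zeta/I_g$. If $I_g=0$, the term equals $B_g$, whose conditional mean is at most $10K\zeta$. In both cases, the mean is at most $CKP_{g-1}/(n(I_g+1))$.

Given the earlier generations, $I_g$ is binomial with parameters $S_{g-1}$ and $h=1-e^{-8P_{g-1}/n}\ge cP_{g-1}/n$. Hence

$$\mathbb E\Big[\frac1{I_g+1}\,\Big|\,\text{past}\Big]=\frac{1-(1-h)^{S_{g-1}+1}}{(S_{g-1}+1)h}\le\frac1{(S_{g-1}+1)h}. \tag{7}$$

It follows that

$$\mathrm{KL}\le\frac Cn+CK\,\mathbb E\sum_{g:\,P_g>0}\frac1{S_g+1}.$$

Core nodes with $U_i>9$ are never activated. Thus all $S_g$ are at least $cn$, except with probability $e^{-cn}$. Let $H\le n$ be the number of generations with $P_g>0$. It remains to prove that $\mathbb EH\le C\ln n$.

**The number of generations.** Set $I_0=1$, so that $P_g\ge8I_g$ always. Call a generation with $P_g>0$ *early* if $S_g\ge3n/4$, *late* if $S_g\le n/256$, and *middle* otherwise. The three types occur in the order early, middle, late.

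If $g$ is early, then $1\le I_g\le n/4$. By concavity, $(S_g+1)(1-e^{-64I_g/n})\ge2.9I_g$. By (7), the conditional mean of $1/(I_{g+1}+1)$ is at most $0.7/(I_g+1)$. Induction gives

$$\mathbb E\big[\mathbf 1[g\text{ is early}]/(I_g+1)\big]\le0.7^g.$$

So $g$ is early with probability at most $\min\{1,n\,0.7^g\}$. These probabilities sum to $O(\ln n)$.

If $g$ is middle, then at least $n/5$ core nodes are active, so $\tau_{g+1}\ge8/5$. Except with probability $e^{-cn}$, at most $n/256$ core thresholds exceed $8/5$. Outside that event, there is at most one middle generation.

If $g$ is late, then

$$\mathbb E[P_{g+1}\mid\text{past}]\le\frac{64S_g+81K}{n}\,P_g\le\frac{P_g}2.$$

Positive values of $P_g$ lie in $[8,9n]$, so the expected number of late generations is $O(\ln n)$. Hence $\mathbb EH\le C\ln n$. □

## Appendix B: Proof of Lemma 6

**The estimator.** For $0\le\ell\le r$, put $a_\ell=\min\{k^\ell,a\}$. For $\ell\ge1$, put $k_\ell=a_\ell/a_{\ell-1}$. Let $[x]_u$ be the unbiased random rounding of $x$ to an adjacent multiple of $u$.

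The procedure $\mathrm{Block}(0)$ reads a sample and returns $[\min(Y,1)-\theta]_1$. For $\ell\ge1$, the procedure $\mathrm{Block}(\ell)$ sets an accumulator $z$ to zero and repeats the following two steps $k_\ell^2$ times.

1. Add the result of a call to $\mathrm{Block}(\ell-1)$.
2. Read $a_{\ell-1}^2$ fresh samples. For each, add the correction $[\min(Y,a_\ell)-\min(Y,a_{\ell-1})]_{a_{\ell-1}}$.

It then returns $[z]_{a_\ell}$. The final estimate is $\theta+\mathrm{Block}(r)/a^2$.

**Means.** Put $e_\ell=\mathbb E\min(Y,a_\ell)-\theta$. By induction, $\mathrm{Block}(\ell)$ has mean $a_\ell^2e_\ell$, so the final estimate is unbiased. Since $0\le\mathbb EY-\mathbb E\min(Y,u)\le16/u$, we have $|e_\ell|\le C\lambda/a_\ell$.

Each completed repetition adds $a_{\ell-1}^2e_\ell$ to the mean of $z$. A repetition that has finished step 1 but not step 2 adds $a_{\ell-1}^2$ times a convex combination of $e_{\ell-1}$ and $e_\ell$. Hence $|\mathbb Ez|\le C\lambda a_\ell$ at every step.

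**Deviations.** Consider the accumulator or the returned value at a level $\ell\ge1$, minus its mean. This is a sum of martingale differences of three kinds: centered outputs of $\mathrm{Block}(0)$, centered corrections, and errors from rounding returned values. Each has absolute value at most $a_\ell$.

A correction lies in $[0,Y]$, so its variance is at most 16. Each level $1\le h\le\ell$ contributes at most $a_\ell^2$ corrections, and at most $(a_\ell/a_h)^2$ rounding errors of conditional variance at most $a_h^2/4$. Level 0 contributes variance at most $a_\ell^2$. The conditional variances therefore sum to at most

$$17(\ell+1)a_\ell^2\le34\lambda a_\ell^2.$$

Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to the differences divided by $\pm a_\ell$. By Markov's inequality, a deviation larger than $40\lambda a_\ell$ has probability at most $2e^{-6\lambda}$. There are at most $3ra^2\le3T^3$ values to check. With probability at least $1-(nT)^{-3}$, none deviates by this much.

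On this event, the estimate has the required accuracy. Also, every accumulator at level $\ell$ is a multiple of $a_{\ell-1}$ of absolute value at most $C\lambda a_\ell$. We may therefore clip it to a fixed set of $H_\ell\le C\lambda k_\ell$ values without changing the run on this event.

**Implementation.** Storing all accumulators at once would take $\prod_\ell H_\ell$ states. Instead, for $\ell\ge2$, reserve $H_\ell$ consecutive time slots for each call to $\mathrm{Block}(\ell-1)$, one for each possible value of $z$.

The machine waits in the state $(z,\text{waiting})$ until slot $z$. During that slot the clock determines $z$, so the machine runs the call using only the states of the lower levels. It then enters $(z',\text{done})$, where $z'$ is the updated accumulator, and waits until the slots end.

Samples that arrive while the machine waits are ignored. Whether a sample is used depends only on the past, so the samples used remain independent copies of $Y$.

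This takes at most $\sum_\ell2H_\ell\le Cr\lambda k$ states. The number $N_\ell$ of rounds used by $\mathrm{Block}(\ell)$ satisfies $N_1=2k_1^2$. For $\ell\ge2$, since $N_{\ell-1}\ge a_{\ell-1}^2$,

$$N_\ell=k_\ell^2\big(H_\ell N_{\ell-1}+a_{\ell-1}^2\big)\le C\lambda k_\ell^3N_{\ell-1}.$$

Thus $N(a)=N_r\le(C\lambda)^ra^3/k_1$. As $k_1=\min\{k,a\}$, the lemma follows. □
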